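\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Avg}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\inr}[2]{\langle #1,#2\rangle}

\title{Exponential lower bounds for robust testing of low-dimensional functions at polynomially small gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on Gaussian space is a linear $k$-junta if it depends only on the projection of its input to some $k$-dimensional subspace. De, Mossel and Neeman showed that the best correlation of $f:\R^n\to\{-1,1\}$ with a linear $k$-junta of surface area $s$ can be estimated to within $\eps$ using $k^{\poly(s/\eps)}$ queries. We show that an exponential cost is unavoidable, even for adaptive algorithms. For $\eps=k^{-1/4}$ and some $s=\poly(k)$, it takes $2^{\Omega(k)}$ queries to distinguish between the following cases:
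\begin{enumerate}
\item $f$ has correlation at least $\eps$ with a linear $k$-junta of surface area at most $s$.
\item $f$ has correlation at most $\eps/2$ with every linear $k$-junta.
\end{enumerate}
For $\eps\le k^{-1/2}$ and $s=\eps^{-5}$ the lower bound becomes $(1/\eps)^{\Omega(k)}$, which is tight. A variant of the problem on $\R^{k+1}$ needs $2^{\Omega(k)}$ classical queries but only $\poly(k)$ quantum queries.

At constant gap we obtain a quasi-polynomial bound. For $s=k$, telling $0.01$-close from $0.49$-far takes $k^{\Omega(\log k/\log\log k)}$ adaptive queries, and the cost stays superpolynomial if $0.01$ is replaced by any $k^{-o(1)}$. The hard functions are signs of Gaussian random fields whose spectral measure hides a subspace.
\end{abstract}

\section{Introduction}

A Boolean $k$-junta is a function on $\{-1,1\}^n$ that depends on at most $k$ coordinates. A \emph{linear} $k$-junta is a function on $\R^n$ that depends on at most $k$ linear forms. Both can be tested with a number of queries that does not depend on $n$, provided that in the linear case the surface area is bounded. Without noise, polynomially many queries suffice. The known testers that tolerate arbitrary noise are exponentially more expensive. This paper shows that for linear juntas the exponential cost is inherent.

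\subsection{Tolerant Junta Testing}

A \emph{tolerant} tester~\cite{PRR} accepts functions within distance $c_\ell$ of a class and rejects those at distance at least $c_u$. We call $\eps=c_u-c_\ell$ the gap. When $c_\ell=0$, Boolean $k$-juntas can be tested with $\tilde O(k/\eps)$ queries~\cite{Blais}. In general, De, Mossel and Neeman~\cite{DMN19b} gave a tester with $2^k\poly(k/\eps)$ queries. After improvements in~\cite{ITW,NP}, Chen, Patel and Servedio~\cite{CPS} reached $2^{k^{1/3}\mathrm{polylog}(k/\eps)}$ adaptive queries.

Non-adaptive testers need $2^{\tilde\Omega(\sqrt k)}$ queries~\cite{CDLNS,NP}, so adaptivity provably helps. Much less is known against adaptive testers. Chen and Patel~\cite{CP} proved a lower bound of $k^{\Omega(\log(1/\eps))}$, which is quasi-polynomial when $\eps=1/\poly(k)$. Tal and Yuan~\cite{TY} extended it to a regime in which quantum testers are efficient. They asked whether the quantum advantage can be exponential, and they pointed out that no superpolynomial adaptive lower bound is known for $c_\ell=0.01$ and $c_u=0.49$.

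\subsection{Linear Junta Testing}

Equip $\R^n$ with the standard Gaussian measure $\gamma$. The correlation of $f$ and $g$ is $\E[fg]$. For Boolean functions it equals $1-2\,\mathsf{dist}(f,g)$, where $\mathsf{dist}(f,g)=\Pr[f\ne g]$.

De, Mossel and Neeman~\cite{DMN19a} tested linear $k$-juntas of surface area $s$ with $\poly(ks/\eps)$ queries. They also showed that $s^{\Omega(1)}$ non-adaptive queries, and hence $\Omega(\log s)$ adaptive ones, are necessary. In~\cite{DMN21} they gave a fully tolerant tester with $k^{\poly(s/\eps)}$ queries, and suggested that a polynomial dependence on $s$ should be possible. To our knowledge, no published result excludes a fully tolerant tester with $\poly(k,s,1/\eps)$ queries.

Our lower bounds apply to an easier problem than theirs, because the functions to be rejected are far from linear juntas of \emph{every} surface area.

\begin{definition}\label{def:gap}
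Let $\rho_k(f)$ be the supremum of $\E[fg]$ over all linear $k$-juntas $g:\R^n\to[-1,1]$. For $k\le k'$, an algorithm solves $\Gap_{k,k',s}(a,b)$ if, given oracle access to a measurable $f:\R^n\to\{-1,1\}$,
\begin{enumerate}
\item it accepts with probability at least $2/3$ whenever $\E[fg]\ge a$ for some Boolean linear $k$-junta $g$ of surface area at most $s$, and
\item it rejects with probability at least $2/3$ whenever $\rho_{k'}(f)\le b$.
\end{enumerate}
We write $\Gap_{k,s}$ when $k'=k$.
\end{definition}

Algorithms may be randomized and adaptive. They may query arbitrary points of $\R^n$, and their computation is unrestricted (beyond being measurable).

\subsection{Our Results: Adaptive lower bounds for linear juntas}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ with the following property. Let $k\ge 1/c$, $0<\eps\le c$, $\eps^3\le\delta\le\eps/2$ and $s\ge 64\sqrt k/\delta^3$. Then every algorithm for $\Gap_{k,s}(\eps,\delta)$ on $\R^{k+1}$ makes at least
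\[
(2k\eps^4)^{c/\eps^4}\ \text{ queries if }\eps\ge k^{-1/4},
\qquad
\Big(\frac{2}{k\eps^4}\Big)^{ck}\ \text{ queries if }\eps\le k^{-1/4}.
\]
\end{theorem}

Thus, when $s$ may grow with $k$, the exponent of $k$ must be polynomial in $1/\eps$. At $\eps=k^{-1/4}$, $\delta=\eps/2$ and $s=512k^{5/4}$ the bound is $2^{\Omega(k)}$. Boolean juntas can be tested at the same gap with $2^{\tilde O(k^{1/3})}$ queries~\cite{CPS}, so the linear problem is strictly harder. For somewhat smaller gaps, the algorithm of~\cite{DMN21} is optimal up to a polynomial.

\begin{corollary}\label{cor:tight}
For large $k$, $\eps\le k^{-1/2}$ and $s=\eps^{-5}$, the query complexity of $\Gap_{k,s}(\eps,\eps/2)$, in the worst case over $n$, is $(1/\eps)^{\Theta(k)}$.
\end{corollary}

Theorem~\ref{thm:main} also answers the analogue, for linear juntas, of the question of Tal and Yuan. Here a quantum query is an application of the unitary $\psi\mapsto f\psi$ on $L^2(\gamma)$, and all other operations are free.

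\begin{corollary}\label{cor:quantum}
Let $\eps=k^{-1/4}$ and $s=4096k^2$. On $\R^{k+1}$, the problem $\Gap_{k,s}(\eps,\eps^2/4)$ requires $2^{\Omega(k)}$ classical queries, and it can be solved with $O(k^{5/2}\log k)$ quantum queries.
\end{corollary}

\paragraph{Large gaps and vanishing noise.}
One might hope that the difficulty disappears when the noise is tiny and the gap is almost $1/2$. Our second theorem shows that it does not, even if the tester is allowed some slack in the dimension.

\begin{theorem}\label{thm:noise}
There is a constant $c>0$ with the following property. Let $\log^2k\le s\le k$ and $s^{-c}\le\eta\le1/10$. Put $B=\log s/\log(1/\eta)$ and $k'=k+\lfloor k/s\rfloor$. Then, for some $n\le2k$, every algorithm for $\Gap_{k,k',s}(1-2\eta,\eta)$ on $\R^n$ makes at least $s^{cB/\log B}$ queries.
\end{theorem}

For $s=k$ and $\eta=0.01$, telling $0.01$-close from $0.49$-far therefore takes $k^{\Omega(\log k/\log\log k)}$ queries. So the tester of~\cite{DMN21} cannot be made polynomial in $k$ and $s$ jointly, even at constant gap. The bound is superpolynomial for every $\eta=s^{-o(1)}$. In contrast, a sufficiently small polynomial noise rate can be tolerated.

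\begin{proposition}\label{prop:small}
There is a constant $c>0$ such that, for $s\ge1$ and every $n$, the problem $\Gap_{k,s}(1-c/s^2,1/2)$ can be solved with $\poly(k,s)$ queries.
\end{proposition}

We do not know whether the complexity at constant gap is exponential. Both of our lower bounds also need $s$ to grow with $k$, and they do not exclude a bound of the form $F(k,\eps)\poly(s)$.

\subsection{Techniques}

The hard functions are essentially of the form $\sgn(X)$, where $X$ is a stationary Gaussian field. Such a field is a random superposition of plane waves, whose frequencies follow a \emph{spectral measure} $\nu$. The proof has two steps.
\begin{enumerate}
\item[I.] Waves with frequencies in a subspace $E$ depend only on the projection to $E$. So if $\nu(E)=p$, then $\sgn(X)$ has correlation of order $\sqrt p$ with a junta on $E$. On the other hand, after adding a little independent noise to $X$, an adaptive algorithm learns about $\nu$ only through approximate values of its Fourier transform. This turns lower bounds of the statistical query type, for the measure $\nu$, into unconditional lower bounds for testing.
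\item[II.] We hide a heavy hyperplane in $\nu$. Start from the uniform measure on a sphere, and replace its marginal in a secret direction $u$ by a Gauss quadrature rule with $2\ell+1$ nodes. For $\ell\le k$, the hyperplane $u^\perp$ receives mass $\Omega(\ell^{-1/2})$. For typical $u$, the average of a given bounded function changes by at most $(1+\Omega(k/\ell))^{-\ell}$. Taking $\ell\approx\eps^{-4}$ gives the first bound of Theorem~\ref{thm:main}.
\end{enumerate}
For Theorem~\ref{thm:noise}, one hyperplane must carry nearly all the mass. We pass the frequencies through a polynomial map that sends all the central slices of the sphere into a single hyperplane. We then add many independent frequencies together, which ensures that the null instance oscillates in every direction while the surface area stays polynomial.

\paragraph{Related work:}
Hiding a quadrature rule in a random direction is the ``parallel pancakes'' idea of Diakonikolas, Kane and Stewart~\cite{DKS}. Diakonikolas, Kane, Ren and Sun~\cite{DKRS} showed that detecting a heavy hyperplane is hard for statistical queries. Section~\ref{sec:sphere} is a spherical form of these constructions, with estimates that remain useful when the number of matched moments exceeds the dimension. The polynomial embedding comes from lower bounds for Massart halfspaces~\cite{DK,NT}, and a tradeoff between noise and complexity similar to that of Theorem~\ref{thm:noise} appears in~\cite{NT}. Those results restrict the algorithm, whereas ours do not. Finally, an exponential quantum advantage is known for testing Fourier dimension~\cite{KChen}, which is the analogue of linear juntas over $\mathbb F_2$.

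\section{Preliminaries}

Norms $\|\cdot\|_p$ of functions refer to $\gamma$, and $\|\cdot\|$ is the operator norm. For a subspace $E$, let $\Pi_E$ be the orthogonal projection onto $E$, and let
\[
\Avg_Ef(x)=\E_{z\sim\gamma}f(\Pi_Ex+\Pi_{E^\perp}z).
\]
The operator $\Avg_E$ is the orthogonal projection of $L^2(\gamma)$ onto the functions of $\Pi_Ex$. Hence $\rho_k(f)=\sup_{\dim E=k}\|\Avg_Ef\|_1$. The surface area of a Boolean function $g$ is $\liminf_{t\to0}\gamma(S_t\setminus S)/t$, where $S=g^{-1}(1)$ and $S_t$ is the set of points within distance $t$ of $S$. We set $\sgn(0)=1$.

\begin{fact}\label{fact:net}
For $0<\zeta\le1$, the group $SO(n)$ has a $\zeta$-net in operator norm of size at most $(3/\zeta)^{n^2}$. If $O\in SO(n)$ and $\|O-I\|\le\zeta$, then $O=e^S$ for a skew-symmetric $S$ with $\|S\|\le2\zeta$.
\end{fact}

The first statement is the usual volume bound. The second follows from the normal form of a rotation.

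\subsection{Gaussian fields}

Let $\nu$ be a probability measure on the ball of radius $R$ about the origin, and let $K_\nu(z)=\E_{\omega\sim\nu}\cos\inr\omega z$. The following facts are standard~\cite{AT}. There is a centered Gaussian field $X$ on $\R^n$ with smooth sample paths and $\E[X(x)X(y)]=K_\nu(x-y)$. The value $X(x)$ is standard normal and independent of $\nabla X(x)$, and $\E|\nabla X(x)|^2\le R^2$. The supremum of $\|\nabla^2X\|$ over the unit ball has finite moments. We also use Sheppard's formula: centered jointly Gaussian variables with correlation $r$ have signs with correlation $\frac2\pi\arcsin r$.

\begin{definition}
For a subspace $U$, let $b_\nu(U)=\sup_{w\in\R^n}\E_{\omega\sim\nu}\exp(-|\Pi_U(\omega-w)|^2)$.
\end{definition}

If $\nu$ is symmetric and $\omega_1,\omega_2,\dots$ are independent samples from it, then for every $j\ge1$,
\begin{equation}\label{eq:powers}
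\E_{z\sim N(0,2\Pi_U)}K_\nu(z)^j=\E\exp\big(-|\Pi_U(\omega_1+\dots+\omega_j)|^2\big)\le b_\nu(U).
\end{equation}

\subsection{Useful results about the sphere}\label{sec:harm}

Let $m\ge4$ and $\alpha=m/2-1$. Let $\sigma$ be the uniform measure on $\Sph^{m-1}$, and let $\mu$ be the law of one coordinate. Let $G_j$ be the orthogonal (Gegenbauer) polynomials of $\mu$, normalized by $G_j(1)=1$. Write $(a)_j=a(a+1)\cdots(a+j-1)$. The following facts can be found in~\cite{AH,Szego}.
\begin{enumerate}
\item We have $\E_\mu G_j^2=1/N_j$, where $N_j=\frac{j+\alpha}{\alpha}\cdot\frac{(2\alpha)_j}{j!}$.
\item (Funk--Hecke.) The average of a spherical harmonic $Y$ of degree $j$ over the slice $\{x:\inr ux=t\}$ is $G_j(t)Y(u)$.
\item (Laplace.) We have $G_j(t)=\E(t+i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $\Sph^{m-2}$.
\item The function $v(\theta)=\sin^\alpha\theta\cdot G_r(\cos\theta)$ satisfies $v''+\big((r+\alpha)^2+\frac{\alpha(1-\alpha)}{\sin^2\theta}\big)v=0$.
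\item (Gauss quadrature.) Give each zero $t$ of $G_r$ the mass $1/\sum_{j<r}N_jG_j(t)^2$. The result is a symmetric probability measure that agrees with $\mu$ on polynomials of degree at most $2r-1$.
\end{enumerate}

\subsection{Anti-concentration}

We use the following consequence of the multivariate Remez inequality of Brudnyi and Ganzburg~\cite{BG}.

\begin{theorem}\label{thm:remez}
Let $S$ be a measurable subset of the unit ball of $\R^m$ of relative volume at least $1-v$, where $0<v<1$. Every polynomial $Q$ of degree at most $r$ satisfies
\[
\sup_{|x|\le1}|Q(x)|\le\Big(\frac{4}{1-v^{1/m}}\Big)^r\sup_S|Q|.
\]
\end{theorem}

We also use Kleitman's form of the Littlewood--Offord inequality~\cite{Kleitman}.

\begin{theorem}\label{thm:LO}
Let $v_1,\dots,v_J$ be vectors of length at least $a$. With uniformly random signs, $\sum_i\pm v_i$ lies in any given open ball of radius $a$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$.
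\end{theorem}

\section{From spectral measures to query lower bounds}

This section carries out step I. Both lower bounds will follow from the next theorem.

\begin{theorem}\label{thm:reduction}
There are constants $c_0,C_0>0$ with the following property. Let $1\le k\le k'<n$, $R\ge1$, $0<\delta\le1/10$ and $0<p<1$. Let $\nu$ be a symmetric probability measure on $\R^n$, and let $\nu_u$ be probability measures indexed by a random parameter $u$, all supported on the ball of radius $R$. Suppose that
\begin{enumerate}
\item[(a)] each $\nu_u$ gives mass at least $p$ to some subspace of dimension at most $k$;
\item[(b)] $\E_u(K_{\nu_u}(z)-K_\nu(z))^2\le\lambda^2$ for every $z\in\R^n$;
\item[(c)] $b_\nu(U)\le\delta^2/16$ whenever $\dim U=n-k'$, and $b_\nu(\R^n)\le(\delta/(nR))^{C_0}$.
\end{enumerate}
Then, for $s\ge4R/\delta$, every algorithm for $\Gap_{k,k',s}(\frac2\pi\arcsin\sqrt p-\delta,\ \delta)$ on $\R^n$ makes at least $c_0\delta^3/\sqrt\lambda$ queries.
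\end{theorem}

Put $\tau=\delta/2$. Partition $\R^n$ into a grid of half-open cubes of side $h$, and let $[x]$ be the center of the cube containing $x$. Attach an independent standard Gaussian $\xi_a$ to each center $a$. Given a field $X$, independent of these, define
\[
f(x)=\sgn\big(X([x])+\tau\xi_{[x]}\big).
\]
Let $\mathcal D$ and $\mathcal D_u$ be the laws of $f$ when $X$ has spectral measure $\nu$ and $\nu_u$ respectively. The next three lemmas assume the hypotheses of the theorem, and they hold once $h$ is below a threshold that does not depend on $u$.

\begin{lemma}\label{lem:yes}
With probability at least $\delta/8$, a function $f\sim\mathcal D_u$ has correlation at least $\frac2\pi\arcsin\sqrt p-\delta$ with a Boolean linear $k$-junta of surface area at most $4R/\delta$.
\end{lemma}

\begin{lemma}\label{lem:no}
With probability at least $1-\delta/100$, a function $f\sim\mathcal D$ has $\rho_{k'}(f)\le\delta$.
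\end{lemma}

\begin{lemma}\label{lem:indist}
For every algorithm making $q$ queries, the acceptance probabilities under $\mathcal D_u$ and $\mathcal D$ differ by at most $q\sqrt{2\lambda}/\delta$ on average over $u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Given an algorithm with $q$ queries, reduce its error probability to $\delta/100$ by majority vote. This uses $q'=O(q\log(1/\delta))$ queries. By Lemma~\ref{lem:yes}, the new algorithm accepts with probability at least $\delta/10$ under every $\mathcal D_u$. By Lemma~\ref{lem:no}, it accepts with probability at most $\delta/50$ under $\mathcal D$. Lemma~\ref{lem:indist} now gives $q'\ge\delta^2/(30\sqrt\lambda)$.
\end{proof}

We turn to the lemmas, beginning with the one that handles adaptivity.

\begin{proof}[Proof of Lemma~\ref{lem:indist}]
We may fix the coins of the algorithm, and answer a query $x$ with the real number $X([x])+\tau\xi_{[x]}$. We may also assume that exactly $q$ distinct centers are queried. A sequence of answers $y\in\R^q$ determines the query points $x_1,\dots,x_q$, with $x_i$ depending only on $y_1,\dots,y_{i-1}$. Put
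\[
\Sigma(y)=\big(K_\nu(x_i-x_j)\big)_{i,j}+\tau^2I,
\]
and define $\Sigma_u(y)$ in the same way from $\nu_u$. Let $\mathcal P$ and $\mathcal P_u$ be the laws of the answers.

Given the earlier answers, $y_i$ has the same Gaussian conditional law as it would if $x_1,\dots,x_i$ had been fixed in advance. Multiplying these conditional densities shows that the density of $\mathcal P$ at $y$ is the $N(0,\Sigma(y))$ density at $y$, and likewise for $\mathcal P_u$. Moreover, $y^T\Sigma(y)^{-1}y$ is the sum of the squares of the $q$ standardized prediction errors. Its mean under $\mathcal P$ is therefore $q$.

Let $\kappa_u(y)=\|\Sigma_u(y)-\Sigma(y)\|/\tau^2$. Both matrices dominate $\tau^2I$, so each is at most $1+\kappa_u$ times the other in the positive semidefinite order. Hence
\[
\ln\frac{d\mathcal P}{d\mathcal P_u}(y)
=\frac12y^T(\Sigma_u^{-1}-\Sigma^{-1})y+\frac12\ln\frac{\det\Sigma_u}{\det\Sigma}
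\le\frac{\kappa_u(y)}2\big(y^T\Sigma^{-1}y+q\big).
\]
For each fixed $y$, bounding the operator norm by the Frobenius norm and using (b) gives $\E_u\kappa_u(y)\le q\lambda/\tau^2$. Since $\mathcal P$ does not depend on $u$, we conclude that
\[
\E_u\mathrm{KL}(\mathcal P\|\mathcal P_u)\le q^2\lambda/\tau^2.
\]
The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Write $\nu_u=p\nu'+(1-p)\nu''$, where $\nu'$ is supported on a subspace $E$ of dimension at most $k$. Then we can realize $X$ as $\sqrt p\,X'+\sqrt{1-p}\,X''$, where $X'$ and $X''$ are independent and $X'$ is a function of $\Pi_Ex$. The function $g=\sgn X'$ is a linear $k$-junta.

Put $\rho=\frac2\pi\arcsin\sqrt p$. By Sheppard's formula, for fixed $x$,
\[
\E[f(x)g(x)]=\frac2\pi\arcsin\frac{\sqrt p\,K_{\nu'}(x-[x])}{\sqrt{1+\tau^2}}.
\]
Here $K_{\nu'}(x-[x])\ge1-nR^2h^2$. The function $r\mapsto\arcsin r-\arcsin(r/\sqrt{1+\tau^2})$ is increasing on $[0,1]$, and its value at $1$ is $\arctan\tau\le\tau$. So for small $h$, the correlation of $f$ and $g$ has mean at least $\rho-\delta/2$. It never exceeds $1$, so it is at least $\rho-\delta$ with probability at least $\delta/4$.

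Next let $S=\{X'\ge0\}$, and let $H$ be the supremum of $\|\nabla^2X'\|$ over the unit ball. By stationarity and Taylor's theorem, for $t\le1$,
\begin{align*}
\E\gamma(S_t\setminus S)
&\le\Pr\big[-t|\nabla X'(0)|-t^{3/2}\le X'(0)<0\big]+\Pr[H>t^{-1/2}]\\
&\le tR/\sqrt{2\pi}+o(t).
\end{align*}
The last step uses the independence of $X'(0)$ and $\nabla X'(0)$. By Fatou's lemma, the surface area of $g$ has mean at most $R/2$. It therefore exceeds $4R/\delta$ with probability at most $\delta/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $\psi(y)=\E\,\sgn(y+\tau\xi)$ for a standard Gaussian $\xi$, and let $F=\psi\circ X$. The function $\psi$ is $(1/\tau)$-Lipschitz. Throughout the proof, $E$ ranges over subspaces of dimension $k'$, and $Z_E=\|\Avg_EF\|_2$.

\emph{One subspace.}
Let $x,x'\sim\gamma$ have the same projection on $E$ and independent projections on $E^\perp$. Then $x-x'\sim N(0,2\Pi_{E^\perp})$, and
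\[
\E Z_E^2=\E[F(x)F(x')]=\E\Big[\frac2\pi\arcsin\frac{K_\nu(x-x')}{1+\tau^2}\Big].
\]
The Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to $1$, and there is no constant term. So \eqref{eq:powers} and (c) give $\E Z_E\le\delta/4$.

Now view $X$ as a Gaussian element of $L^2(\gamma)$, and put $\theta=b_\nu(\R^n)$. By \eqref{eq:powers} with $j=2$, its covariance operator has Hilbert--Schmidt norm at most $\sqrt\theta$. Also, $Z_E$ is a $(1/\tau)$-Lipschitz function of $X$. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\Pr[Z_E>3\delta/8]\le\exp\big(-\delta^4/(512\sqrt\theta)\big).
\end{equation}

\emph{All subspaces.}
Let $W$ be the $L^2(\gamma)$ norm of $x\mapsto|x||\nabla F(x)|$. Then $\E W\le\sqrt nR/\tau$, so $W\le800\sqrt nR/\delta^2$ with probability at least $1-\delta/400$. For skew-symmetric $S$, integrating along the measure-preserving flow $e^{tS}$ gives $\|F\circ e^S-F\|_2\le\|S\|W$. Since $\|\Avg_{OE}F\|_2=\|\Avg_E(F\circ O)\|_2$, it follows that
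\[
|Z_{OE}-Z_E|\le2\zeta W\qquad\text{whenever }\|O-I\|\le\zeta.
\]
Take $\zeta=\delta^3/(12800\sqrt nR)$, and apply \eqref{eq:conc} to the images of a fixed subspace under the net of Fact~\ref{fact:net}. If $C_0$ is large enough, the union bound costs at most $\delta/400$. Thus $\sup_EZ_E\le\delta/2$ with probability at least $1-\delta/200$.

\emph{The grid.}
It remains to show that $\sup_E\|\Avg_E(f-F)\|_2\to0$ in probability as $h\to0$. Condition on $X$. The function $F([x])$ tends to $F(x)$ in $L^2(\gamma)$, so it suffices to treat $\Delta(x)=f(x)-F([x])$. The values of $\Delta$ on different cubes are independent and centered, and each lies in a fixed interval of length $2$.

Let $1_a$ be the indicator of the cube with center $a$. Since $E\ne\R^n$, we have $\Avg_E1_a\le h\sqrt n$ pointwise, and therefore $\sum_a\|\Avg_E1_a\|_2^2\le h\sqrt n$. So $\E\|\Avg_E\Delta\|_2^2\le h\sqrt n$, and the bounded differences inequality gives
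\[
\Pr\big[\|\Avg_E\Delta\|_2>(h\sqrt n)^{1/2}+t\big]\le\exp\big(-t^2/(2h\sqrt n)\big).
\]
For fixed $t>0$, this still tends to $0$ after a union bound over a net with $\zeta=h^2$. Finally, if $\|O-I\|\le h^2$, then $\Delta(Ox)=\Delta(x)$ unless $x$ is within $h^2|x|$ of the boundary of a cube. The measure of that set tends to $0$. So the bound extends from the net to all $E$.
\end{proof}

\section{Hiding a hyperplane on the sphere}\label{sec:sphere}

This section carries out step II, in the notation of Section~\ref{sec:harm}. Fix $\ell\ge1$, and let $\mu_\ell$ be the quadrature measure with $r=2\ell+1$ nodes. For a unit vector $u$, let $\sigma_u$ be the law of a point obtained by drawing $t\sim\mu_\ell$ and then choosing uniformly from the slice $\{x\in\Sph^{m-1}:\inr ux=t\}$. Define
\[
\lambda_{m,\ell}=\prod_{i=1}^\ell\Big(1+\frac\alpha i\Big)^{-1}.
\]

We first show that a random $u$ is well hidden.

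\begin{lemma}\label{lem:hide}
For every continuous $\phi:\Sph^{m-1}\to[-1,1]$,
\[
\E_{u\sim\sigma}\big(\E_{\sigma_u}\phi-\E_\sigma\phi\big)^2\le\lambda_{m,\ell}^2.
\]
\end{lemma}

\begin{proof}
By uniform approximation, we may assume that $\phi$ is a polynomial. By Funk--Hecke, the map sending $\phi$ to $u\mapsto\E_{\sigma_u}\phi$ multiplies harmonics of degree $j$ by $\E_{\mu_\ell}G_j$. This multiplier vanishes for $1\le j\le2\ell$. For $j>2\ell$, Laplace's formula gives
\[
|G_j(t)|\le\E\big(t^2+(1-t^2)\xi^2\big)^{j/2}\le\E\big(t^2+(1-t^2)\xi^2\big)^\ell.
\]
The right side is a polynomial in $t$ of degree $2\ell$, so it has the same mean under $\mu_\ell$ and $\mu$. That mean is
\[
\E_\sigma(x_1^2+x_2^2)^\ell=\frac{\ell!}{(m/2)_\ell}=\lambda_{m,\ell}.
\]
The lemma follows from Parseval's identity.
\end{proof}

Next we show that the hyperplane $u^\perp$ is heavy.

\begin{lemma}\label{lem:atom}
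$\mu_\ell(\{0\})\ge\frac12\big((2\ell+1)(1+\ell/\alpha)\big)^{-1/2}$.
\end{lemma}

\begin{proof}
The point $0$ is a node because $r$ is odd. The odd polynomials vanish there, and Laplace's formula gives $|G_{2i}(0)|=(\frac12)_i/(\alpha+\frac12)_i$. Hence
\[
N_{2i}G_{2i}(0)^2=\frac{2i+\alpha}\alpha\cdot\frac{(\alpha)_i}{(\alpha+\frac12)_i}\cdot\frac{(\frac12)_i}{(1)_i}.
\]
The inequality $a/(a+\frac12)\le\sqrt{a/(a+1)}$ telescopes to $(a)_i/(a+\frac12)_i\le\sqrt{a/(a+i)}$. So the display is at most $2\sqrt{1+i/\alpha}/\sqrt{2i+1}$. Now sum over $0\le i\le\ell$, using $\sum_{i=0}^\ell(2i+1)^{-1/2}\le\sqrt{2\ell+1}$.
\end{proof}

For Theorem~\ref{thm:noise} we also need that a few nodes carry almost all the mass.

\begin{lemma}\label{lem:nodes}
Let $1\le L\le\ell$ be an integer. Suppose that $r\le m$ and $a:=e\sqrt{2L/m}\le1$. Then $\mu_\ell([-a,a])\ge1-e^{-2L}$, and $[-a,a]$ contains at most $1+8\sqrt{Lr}$ nodes.
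\end{lemma}

\begin{proof}
We have $\E_{\mu_\ell}t^{2L}=\E_\mu t^{2L}\le(2L/m)^L$, so the first claim is Markov's inequality. Since $\alpha\ge1$, the coefficient of $v$ in the differential equation of Section~\ref{sec:harm} is at most $r^2+2r\alpha+\alpha\le4rm$. By Sturm's comparison theorem, the zeros of $G_r(\cos\theta)$ in $(0,\pi)$ are at least $\pi/(2\sqrt{rm})$ apart. The set of $\theta$ with $|\cos\theta|\le a$ is an interval of length at most $\pi a$. It therefore contains at most $1+2a\sqrt{rm}\le1+8\sqrt{Lr}$ zeros.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Take $n=m=k+1$ and $k'=k$, so that $k/4\le\lfloor\alpha\rfloor\le\alpha\le k/2$. Put
\[
R=16\sqrt k/\delta^2,\qquad c_1=1/500,\qquad
\ell=\big\lfloor c_1\min\{\eps^{-4},\sqrt k\,\eps^{-2}\}\big\rfloor.
\]
Let $\nu$ and $\nu_u$ be the dilations of $\sigma$ and $\sigma_u$ by $R$, with $u\sim\sigma$. We check the hypotheses of Theorem~\ref{thm:reduction}.

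For (a), note that
\[
(2\ell+1)(1+\ell/\alpha)\le3\ell+12\ell^2/k\le\eps^{-4}/144.
\]
By Lemma~\ref{lem:atom}, $\nu_u(u^\perp)\ge p:=6\eps^2$. This value satisfies $\frac2\pi\arcsin\sqrt p-\delta\ge\eps$.

Hypothesis (b) holds with $\lambda=\lambda_{m,\ell}$, by Lemma~\ref{lem:hide} applied to $\phi(x)=\cos(R\inr xz)$.

For (c), the projection of $\sigma$ to a subspace of dimension $j\le m-2$ has density at most
\[
\frac{\Gamma(m/2)}{\pi^{j/2}\,\Gamma((m-j)/2)}\le\Big(\frac m{2\pi}\Big)^{j/2}.
\]
So $b_\nu(U)\le(m/(2R^2))^{j/2}\le(\delta^2/16)^j$ whenever $\dim U\ge j$. Taking $j=1$ gives the first part of (c). Taking $j=k-1$ gives the second part when $k$ is large.

Since $4R/\delta=64\sqrt k/\delta^3$ and $\delta\ge\eps^3$, Theorem~\ref{thm:reduction} gives a lower bound of $c_0\eps^9\lambda^{-1/2}$. We evaluate this in the two ranges.

If $\eps\ge k^{-1/4}$, then $\ell=\lfloor c_1\eps^{-4}\rfloor$ and
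\[
1/\lambda\ge(1+\alpha/\ell)^\ell\ge(2k\eps^4)^\ell.
\]
For small $\eps$ we have $c_0\eps^92^{\ell/4}\ge1$, so the bound is at least $(2k\eps^4)^{\ell/4}$.

If $\eps\le k^{-1/4}$, put $y=(k\eps^4)^{-1/2}\ge1$ and $j=\lfloor\alpha\rfloor$. Then $\ell=\lfloor c_1ky\rfloor$, and for large $k$,
\[
\frac1\lambda\ge\binom{j+\ell}j\ge\Big(1+\frac\ell j\Big)^j\ge(1+c_1y)^{k/4}\ge(1+y)^{c_1k/4}\ge(2y^2)^{c_1k/12}.
\]
The factor $c_0\eps^9=c_0(ky^2)^{-9/4}$ is absorbed when $k$ is large. This leaves $(2y^2)^{\Omega(k)}$, as claimed. \qed

\section{Proof of Theorem~\ref{thm:noise}}

We apply Theorem~\ref{thm:reduction} with $\delta=\eta$. By taking $c$ small, we may assume that $B$, $s$ and $k$ are large.

\subsection{The construction}

Put
\[
J=\lceil10^4\eta^{-4}\rceil,\qquad L=\lceil\ln(25J/\eta^2)\rceil,\qquad T=\lceil24Je^L\rceil.
\]
Then $L=\Theta(\log(1/\eta))$ and $Te^{-2L}\le\eta^2$. For a small constant $c_2$, put
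\[
A=\lfloor c_2B/\log B\rfloor,\qquad\ell=A^2L,\qquad m=2A^3L+2.
\]
Let $d$ be the number of nodes in the interval $[-a,a]$ of Lemma~\ref{lem:nodes}. It is odd, and $d\le15AL$. Let $D=\binom{m+d-1}d$ be the dimension of the space of homogeneous polynomials of degree $d$ on $\R^m$, and let $\beta=(L/(9m))^{2d}$.

Each of $D$, $1/\beta$, $J$, $T$ and $1/\eta$ is at most $A^{O(AL)}\le s^{O(c_2)}$. Fix $c_2$ so that all of them are at most $s^{1/20}$. Then take $c$ small enough that $A$ is large.

Choose a basis $Y_1,\dots,Y_D$ of these polynomials that is orthonormal in $L^2(\sigma)$, and let $\Phi=(Y_1,\dots,Y_D)/\sqrt D$. By rotation invariance, $|\Phi(x)|=1$ on the sphere. Also $\E_\sigma\Phi\Phi^T=I/D$.

Let $M=\lfloor k/(D-1)\rfloor$ and $n=DM\le2k$, and identify $\R^n$ with $\R^D\otimes\R^M$. We have $M\ge ks^{-1/20}/2\ge k^{19/20}/2$, and so
\begin{equation}\label{eq:codim}
n-k'\ge M-D-k/s\ge M/2.
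\end{equation}
With $R_0=s^{3/4}$, define
\[
\omega=R_0\sum_{i=1}^T\Phi(x_i)\otimes y_i,
\]
where all the variables are independent and the $y_i$ are uniform on $\Sph^{M-1}$. Let $\nu$ be the law of $\omega$ when $x_i\sim\sigma$, and let $\nu_u$ be its law when $x_i\sim\sigma_u$, with $u\sim\sigma$. These measures are symmetric and are supported on the ball of radius $R=TR_0$. Note that $4R/\eta\le s$.

\subsection{Verifying the hypotheses}

\begin{lemma}\label{lem:ab}
Hypothesis (a) holds with $p=1-\eta^2$, and (b) holds with $\lambda=TA^{-A^2L}$.
\end{lemma}

\begin{proof}
Let $0,\pm t_1,\dots,\pm t_{(d-1)/2}$ be the nodes in $[-a,a]$. The polynomial
\[
\inr ux\prod_j\big(\inr ux^2-t_j^2|x|^2\big)
\]
is nonzero and homogeneous of degree $d$. It therefore equals $\inr{w_u}{\Phi(x)}$ for some $w_u\ne0$. By Lemma~\ref{lem:nodes}, it vanishes at all of $x_1,\dots,x_T\sim\sigma_u$ with probability at least $1-Te^{-2L}\ge p$. In that event $\omega$ lies in $w_u^\perp\otimes\R^M$, which has dimension $(D-1)M\le k$.

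For (b), fix $z$ and let $\phi(x)=\E_y\cos(R_0\inr{\Phi(x)\otimes y}z)$. The summands of $\omega$ are independent and symmetric, so $K_\nu(z)=(\E_\sigma\phi)^T$ and $K_{\nu_u}(z)=(\E_{\sigma_u}\phi)^T$. These differ by at most $T|\E_{\sigma_u}\phi-\E_\sigma\phi|$. Now use Lemma~\ref{lem:hide} together with $\lambda_{m,\ell}\le(\alpha/\ell)^{-\ell}=A^{-A^2L}$.
\end{proof}

\begin{lemma}\label{lem:c}
Hypothesis (c) holds.
\end{lemma}

\begin{proof}
Let $\dim U=n-k'$, and put $Q(x)=\E_y|\Pi_U(\Phi(x)\otimes y)|^2$. This is a nonnegative homogeneous polynomial of degree $2d$. By \eqref{eq:codim}, $\E_\sigma Q=\dim U/n\ge1/(2D)$. We claim that
\[
\sigma\{Q>\beta/(2D)\}\ge e^{-L}.
\]
If not, then by homogeneity $Q\le\beta/(2D)$ on a subset of the unit ball of relative volume at least $1-e^{-L}$. Since $1-e^{-L/m}\ge L/(2m)$, Theorem~\ref{thm:remez} gives $Q\le(8m/L)^{2d}\beta/(2D)<1/(2D)$ on the whole ball. This contradicts the lower bound on the mean.

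For fixed $x$, the map $y\mapsto|\Pi_U(\Phi(x)\otimes y)|^2$ is a positive semidefinite quadratic form. Its second moment on the sphere is at most $3Q(x)^2$. By the Paley--Zygmund inequality, it is at least $Q(x)/2$ with probability at least $1/12$. So each summand of $\Pi_U\omega$ has squared length at least $R_0^2\beta/(4D)\ge J$ with probability at least $e^{-L}/12$.

The expected number of such summands is at least $2J$. By Chebyshev's inequality, there are at least $J$ of them except with probability $2/J$. Multiplying the $y_i$ by independent random signs does not change the law of $\omega$. Theorem~\ref{thm:LO}, with radius $\sqrt J$, now gives
\[
b_\nu(U)\le2/J+J^{-1/2}+e^{-J}\le\eta^2/16.
\]

For the second part of (c), fix $w$ and condition on everything except $y_1$. The map $y\mapsto\Phi(x_1)\otimes y$ is an isometry, so the set of $y_1$ for which $|\omega-w|<R_0/2$ has diameter at most $1$. It lies in a cap $\{y:\inr y{y_0}\ge1/2\}$, which has measure at most $e^{-M/8}$. Since $R_0^2\ge\log^3k$, we obtain
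\[
b_\nu(\R^n)\le e^{-M/8}+e^{-R_0^2/4}\le e^{-\Omega(\log^3k)}.
\]
This suffices for large $k$, because $nR/\eta\le2k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We have $\frac2\pi\arcsin\sqrt{1-\eta^2}=1-\frac2\pi\arcsin\eta\ge1-\eta$. By Lemmas~\ref{lem:ab} and~\ref{lem:c} and Theorem~\ref{thm:reduction}, solving $\Gap_{k,k',s}(1-2\eta,\eta)$ takes at least
\[
c_0\eta^3T^{-1/2}A^{A^2L/2}\ge A^{A^2L/4}
\]
queries. Finally, $A^2L\log A=\Omega\big((B/\log B)\log s\big)$.
\end{proof}

\section{The complementary upper bounds}

Let $P_t$ be the Ornstein--Uhlenbeck semigroup. We use two standard facts (see~\cite{Ledoux} and~\cite[Section~2]{DMN21}). If $|f|\le1$, then $P_tf$ is $O(t^{-1/2})$-Lipschitz. If $g$ is Boolean with surface area at most $s$, then $\|g-P_tg\|_1=O(s\sqrt t)$; in the language of~\cite{DMN21}, $g$ is $O(s)$-smooth.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
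The lower bound is Theorem~\ref{thm:main}, since $1/(k\eps^4)\ge\eps^{-2}$ and $512\sqrt k/\eps^3\le\eps^{-5}$.

For the upper bound, estimate the best correlation with an $O(s)$-smooth linear $k$-junta to within $\eps/5$, using~\cite[Theorem~1.3]{DMN21}. The analysis in Section~5 of that paper bounds the number of queries by a polynomial in $k$, $s/\eps$, and the number of Hermite polynomials in $k$ variables of degree at most some $r=\poly(s/\eps)$. That number is bounded there by $k^{O(r)}$. It is also at most $(r+1)^k=(1/\eps)^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
The lower bound is Theorem~\ref{thm:main} with $\delta=\eps^2/4$.

For the upper bound, let $n=k+1$. Let $\mathcal E$ be the set of images of a fixed hyperplane under the net of Fact~\ref{fact:net}, with $\zeta$ a small multiple of $\eps^2/(s\sqrt n)$. Then $\log|\mathcal E|=O(k^2\log k)$. In the accepting case, $f$ has correlation at least $0.9\eps$ with an $O(s/\eps)$-Lipschitz junta $P_tg$. A rotation within $\zeta$ of the identity moves this junta by at most $0.1\eps$ in $L^2$. So $\|\Avg_Ef\|_2^2\ge0.64\eps^2$ for some $E\in\mathcal E$. In the rejecting case, $\|\Avg_Ef\|_2^2\le\|\Avg_Ef\|_1\le\eps^2/4$ for all $E$.

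We finish with a version of the quantum OR lemma of~\cite{HLM}. With $q$ queries we prepare the state $\Psi=f^{\otimes q}$. Let $\Lambda_E$ be the projection corresponding to the event that at least $\eps^2q/2$ of the copies lie in the range of $\Avg_E$. Take $q=O(\eps^{-2}\log|\mathcal E|)$. By the Chernoff bound, $\|\Lambda_E\Psi\|_2\ge0.99$ for some $E$ in the accepting case, and $\sum_E\|\Lambda_E\Psi\|_2^2\le10^{-3}$ in the rejecting case.

Measure $\sum_E\Lambda_E$, and accept if the outcome is at least $1/100$. In the rejecting case, Markov's inequality bounds the acceptance probability by $1/10$. In the accepting case, the spectral component $\Psi_0$ of $\Psi$ below $1/100$ satisfies $\|\Lambda_E\Psi_0\|_2\le0.1$. So the acceptance probability is $\|\Psi-\Psi_0\|_2^2\ge0.89^2>2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We use the gradient covariance matrix, as in~\cite{DMN21}. Let $t=c'/s^2$ for a small constant $c'$, let $F=P_tf$, and put
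\[
V=\|F\|_2^2-\min_{\dim E\le k}\E|\Pi_{E^\perp}\nabla F|^2.
\]
The Gaussian Poincar\'e inequality on $E^\perp$ gives $V\le\sup_E\|\Avg_EF\|_2^2\le\rho_k(f)$. So $V\le1/2$ in the rejecting case.

In the accepting case, let $g$ be the given junta and let $E$ be its subspace. Then $\|F\|_2\ge\E[fP_tg]\ge1-c-O(\sqrt{c'})$. By the Hermite expansion,
\[
\E|\Pi_{E^\perp}\nabla F|^2\le\E|\nabla P_t(f-g)|^2\le\|f-g\|_2^2/t\le2c/c'.
\]
Choosing $c'$ and then $c$ small enough gives $V\ge0.9$.

It remains to estimate $V$. The term $\|F\|_2^2=\E[fP_{2t}f]$ takes $O(1)$ queries. The minimum is the trace of $\E[\nabla F\nabla F^T]$ minus the sum of its $k$ largest eigenvalues, and that sum is $\sqrt k$-Lipschitz in the Frobenius norm. Since $|\nabla F|=O(s)$, the empirical matrix of $N=O(ks^4)$ sampled gradients determines both quantities to within a small constant. Its nonzero eigenvalues are those of the Gram matrix of these gradients, divided by $N$. By~\cite[Lemma~2.17]{DMN21}, all entries of the Gram matrix can be estimated to inverse polynomial accuracy with $\poly(k,s)$ queries.
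\end{proof}

\end{document}
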